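# Sharp limits on the global convergence of subspace-Newton thresholding with noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Meng and Zhao proved that their sparse descent subspace-Newton thresholding (SDSNT) algorithm converges for exact measurements of a $k$-sparse vector, provided that $\delta_{3k}\le\sqrt{3/20}$ and the stepsize is suitable. We determine how far convergence of the iterates extends to arbitrary noisy data. For $k\ge2$, the condition $\delta_{3k}\le\delta$ guarantees convergence for some stepsize if and only if $\delta<2/(1+\sqrt{2k-1})$. For a fixed stepsize $\alpha\in[1-1/\sqrt2,1)$, the threshold is asymptotic to $(1-\alpha)\sqrt{2/k}$. We also prove a lower bound for every $m\times n$ matrix with $\delta_{3k}\le2/5$. If $k$ is large and the stepsizes are bounded below by a constant, convergence to a point within a multiple of the noise level requires $m\ge c\min\{n,k^2\log n/\log k\}$. This order is optimal when $n$ is polynomial in $k$. Hard thresholding pursuit has the same convergence property with $O(k\log(n/k))$ measurements.

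*Keywords:* Sparse optimization, Subspace-Newton method, Hard thresholding, Restricted isometry property, Lower bound

## 1. Introduction

Let $y=Ax^*+\nu$ be noisy measurements of a $k$-sparse vector $x^*\in\mathbb R^n$, where $A\in\mathbb R^{m\times n}$. Thresholding algorithms estimate $x^*$ through the problem
$$\min\{f(z):=\|y-Az\|_2^2:\ \|z\|_0\le k\}.\tag{1.1}$$
Their analysis provides two kinds of guarantee. An error bound places the iterates near $x^*$, and a convergence theorem shows that they have a limit.

Gradient-based methods have both. Iterative hard thresholding converges for arbitrary data when $\|A\|_2<1$ [2]. Foucart [5] proved an error bound for hard thresholding pursuit (HTP) under the restricted isometry property (RIP). He also showed that its iterates are eventually periodic, and eventually constant for small stepsizes. Among Newton-type methods, NHTP [11] obtains convergence to stationary points by using a line search and reverting to the gradient when necessary. Meng and Zhao [6] apply thresholding directly to a compressed Newton step. Sun, Meng and Zhao [9] restrict this step to the $k$ largest gradient coordinates, which gives SDSNT. They prove an error bound when $\delta_{3k}\le\sqrt{3/20}$ and deduce global convergence when $\nu=0$. Neither [6] nor [9] decides whether the iterates converge when $\nu\ne0$.

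On this question, the gradient and Newton directions behave differently. Any nonzero part of the negative gradient $r$ is a descent direction. The subspace Newton direction $d$ is a descent direction as a whole, but thresholding may retain only its largest entry $d_j$. In the identity
$$r_j=d_j+\big((A^TA-I)d\big)_j,$$
the last term can have size $\delta_k\sqrt k\,|d_j|$. The algorithm may therefore exchange a useful index for one at which the gradient almost vanishes.

We show that this effect determines when SDSNT converges. For $k\ge2$, put
$$\Delta_k=\frac{2}{1+\sqrt{2k-1}}.$$

- **Exact RIP threshold.** Some stepsize makes SDSNT converge for all matrices with $\delta_{3k}\le\delta$ and all data if and only if $\delta<\Delta_k$. Note that $\Delta_k<\sqrt{3/20}$ for $k\ge10$.
- **Fixed stepsizes.** The threshold is $(\sqrt2+o(1))(1-\alpha)/\sqrt k$ for fixed $\alpha\in[1-1/\sqrt2,1)$, and it is zero for $\alpha\ge1$. These ranges contain every stepsize analyzed or tested in [9].
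- **A lower bound for every RIP matrix.** Suppose that $A$ and $\alpha$ satisfy the hypotheses of [9], that $k$ is large, and that $m<c\min\{n,k^2\log n/\log k\}$. Then SDSNT fails to converge on some noisy measurements. On the same matrix, HTP with stepsize $5/7$ always converges and obeys an error bound.

The noise in our lower bounds is adversarial. The oscillation it causes is compatible with the error bound of [9]. RIP thresholds of order $k^{-1/2}$ are known for a different question, namely $k$-step recovery by orthogonal matching pursuit [7]. Our measurement bound uses rank estimates of Welch [10] and Alon [1] and a dual certificate of the type used by Candès and Tao [4].

Section 2 fixes notation and recalls the algorithm. Section 3 proves the sufficient conditions, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminary and algorithm

### 2.1. Preliminary

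Throughout, $k\ge2$, $n\ge3k$, and $\|\cdot\|$ is the Euclidean or spectral norm. The columns of $A$ are $a_1,\dots,a_n$, and we put $G=A^TA$ and $E=G-I$. For an index set $S$, we denote its complement by $\overline S$, its indicator vector by $\mathbf 1_S$, and the corresponding principal submatrix of $G$ by $G_S$. The restriction of a vector $v$ to $S$ is $v_S$, extended by zeros when necessary. The set $\mathcal L_k(v)$ indexes the $k$ entries of $v$ of largest magnitude.

**Definition 2.1** ([4]). The restricted isometry constant of order $s$ is $\delta_s=\max_{|S|\le s}\|G_S-I\|$.

We always assume $\delta_{3k}<1$. If $\delta_{3k}\le\delta$ and $|W\cup\operatorname{supp}(v)|\le3k$, the definition gives
$$\|(Ev)_W\|\le\delta\|v\|,\qquad \|(A^Tw)_W\|\le\sqrt{1+\delta}\,\|w\|\quad(w\in\mathbb R^m).\tag{2.1}$$

**Lemma 2.2** ([1, Theorem 9.3]). *There is an absolute constant $c_0>0$ with the following property. If a real $N\times N$ matrix has unit diagonal and off-diagonal entries of magnitude at most $\varepsilon$, where $N^{-1/2}\le\varepsilon<1/2$, then its rank is at least $c_0\log N/(\varepsilon^2\log(1/\varepsilon))$.*

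### 2.2. Algorithm

**Algorithm 1** (SDSNT [9]). Given $(A,y,k)$ and $\alpha>0$, start from $x^0=0$ and repeat:

- **S1.** Put $r^p=A^T(y-Ax^p)$ and $\Omega^p=\mathcal L_k(r^p)$. Let $d^p$ be the vector supported on $\Omega^p$ such that $(Gd^p)_{\Omega^p}=(r^p)_{\Omega^p}$.
- **S2.** Put $S^{p+1}=\mathcal L_k(x^p+\alpha d^p)$. Let $x^{p+1}$ minimize $f$ over the vectors supported on $S^{p+1}$.

Since $r^p$ vanishes on $S^p$, we take $\Omega^p$ disjoint from $S^p$, as in the analysis of [9]. Ties in S2 are resolved in favor of $S^p$, and all remaining ties by the smallest index.

We say that the algorithm *terminates* if $S^{p+1}=S^p$ for some $p\ge1$. The iterates are then constant from that point on. There are only finitely many possible iterates, so any convergent run is eventually constant.

**Lemma 2.3** ([9, Theorem 3.2]). *Suppose that $\delta=\delta_{3k}\le\sqrt{3/20}$. Put $C_1=\sqrt{(1-\delta^2)/2}$, $C_2=\delta/(1-\delta)$ and $C_3=\sqrt2\,\delta\sqrt{1+C_2^2}$, so that $C_3<C_1$. If*
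$$1-\frac{C_1-C_3}{1+\sqrt2\,\delta-C_3}<\alpha<1+\frac{C_1-C_3}{1+\sqrt2\,\delta C_2},\tag{2.2}$$
*then there are $\rho<1$ and $C_0$ such that, for every $k$-sparse $x^*$ and every $\nu$, the iterates for $y=Ax^*+\nu$ satisfy $\|x^{p+1}-x^*\|\le\rho\|x^p-x^*\|+C_0\|\nu\|$.*

The first fraction in (2.2) is at most $C_1\le1/\sqrt2$. Hence (2.2) implies $\alpha>1-1/\sqrt2$.

**Definition 2.4.** An algorithm is *stably convergent* on $A$ if there is a finite $C$ such that, for every $k$-sparse $x^*$ and every $\nu$, its iterates for $y=Ax^*+\nu$ converge to a point within distance $C\|\nu\|$ of $x^*$. The constant $C$ may depend on $A$.

## 3. Global convergence

In this section $\delta_{3k}\le\delta<1$ and $y$ is arbitrary. Fix $p\ge1$. We omit the superscript $p$ and mark the next two iterations by one and two primes. Suppose that $S'\ne S$, and put
$$T=S'\setminus S,\quad R=S\setminus S',\quad t=|T|,\quad h=x'-x,\quad W=S\cup\Omega\cup\Omega'.$$
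Then $|W|\le3k$. The set $T\subseteq\Omega$ indexes the $t$ largest entries of $d$, and $d_T\ne0$. Moreover,
$$\|x_R\|\le\alpha\|d_T\|,\qquad \|d\|\le\sqrt{k/t}\,\|d_T\|,\qquad r_\Omega=d+(Ed)_\Omega.\tag{3.1}$$
Part (ii) of the next lemma is the usual descent estimate for hard thresholding; compare [2, 5].

**Lemma 3.1.**

(i) $\|h-(r_T-x_R)\|\le\delta\|h\|$.

(ii) *If $\ell\ge1$ and $f(x^\ell)\ge f(x)$, then* $\|r_{S^\ell\setminus S}\|\le(1+\delta)\|x_{S\setminus S^\ell}\|$.

*Proof.* The vector $r'=r-h-Eh$ vanishes on $S'$. Hence $h_{S'}=r_T-(Eh)_{S'}$. Together with $h_R=-x_R$, this gives (i).

For (ii), put $v=r_{S^\ell\setminus S}/(1+\delta)-x_{S\setminus S^\ell}$. Since $x+v$ is supported on $S^\ell$,
$$f(x^\ell)-f(x)\le-2\langle r,v\rangle+(1+\delta)\|v\|^2=(1+\delta)\|x_{S\setminus S^\ell}\|^2-\frac{\|r_{S^\ell\setminus S}\|^2}{1+\delta}.\qquad\Box$$

The first theorem follows from an analysis of two consecutive iterations.

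**Theorem 3.2.** *If $0\le\delta<\Delta_k$, there is $\alpha_1=\alpha_1(k,\delta)>0$ such that SDSNT terminates for every $\alpha\in(0,\alpha_1]$, every $A$ with $\delta_{3k}\le\delta$, and every $y$.*

*Proof.* The hypothesis is equivalent to
$$k\delta^2<1+(1-\delta)^2.\tag{3.2}$$
Suppose that there is a sequence of nonterminating runs with $\alpha\to0$. In each run, choose $p\ge1$ minimizing $f(x^p)$, and scale $y$ so that $\|d\|=1$. Lemma 3.1(ii) then applies to both $x'$ and $x''$.

**Firstly, we pass to a limit.** By (3.1), $x_R\to0$. Lemma 3.1 gives $r_T\to0$ and then $h\to0$. Therefore $(r'-r)_W\to0$.

Since $1-\delta\le\|r_\Omega\|\le1+\delta$, the vectors $r_W$, $r'_W$ and $d'$ are bounded. Also $\|r'_{\Omega'}\|\ge\|r'_\Omega\|$, so $d'$ stays away from zero. By (3.1) at the next iteration, $x'_{R'}\to0$. As $S\setminus S''\subseteq R\cup R'$, we obtain $x_{S\setminus S''}\to0$. Lemma 3.1(ii), together with $r_S=0$ and $T'\subseteq S''$, yields $r_{T'}\to0$.

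Restrict $G$ and all vectors to $W$. After relabeling and passing to a subsequence, the index sets are fixed and $G,r,d,d'$ converge. We use the same letters for the limits. They satisfy $\|E\|\le\delta$, $d\ne0$, $d'\ne0$, and
$$(Gd)_\Omega=r_\Omega,\qquad (Gd')_{\Omega'}=r_{\Omega'},\qquad r_T=r_{T'}=0.$$
Each of $\Omega$ and $\Omega'$ indexes $k$ largest entries of $r$, and each includes a zero entry. Thus $r$ vanishes outside $\Omega\cap\Omega'$.

From $d_T=-(Ed)_T$ and (3.1), we get $t\le k\delta^2<2$. The same holds for $t'$. Write $T=\{j\}$ and $T'=\{j'\}$, and put
$$\tau=|d_j|=\|d\|_\infty,\qquad \tau'=|d'_{j'}|=\|d'\|_\infty,\qquad \gamma=\sqrt{k\delta^2-1}.$$
By (3.2), $\gamma<1-\delta$. We have $\|Ed\|^2\le k\delta^2\tau^2$ and $|(Ed)_j|=\tau$, and likewise for $d'$. Hence
$$\|(Ed)_{W\setminus\{j\}}\|\le\gamma\tau,\qquad \|(Ed')_{W\setminus\{j'\}}\|\le\gamma\tau'.\tag{3.3}$$

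**Secondly, we compare the two directions.** Let $P=\Omega\setminus\Omega'$ and $P'=\Omega'\setminus\Omega$. Since $j\in S'$, we have $j\in P$. Thus $v=d-d'$ is nonzero, and we rescale $r,d,d'$ so that $\|v\|=1$. Put
$$b=\|d_P\|,\quad b'=\|d'_{P'}\|,\quad X=\|(Ed')_P\|,\quad Y=\|(Ed)_{P'}\|.$$
Then $\tau\le b$ and $b^2+b'^2\le1$. The vector $Gv$ vanishes on $\Omega\cap\Omega'$, while $(Gd)_P=0$ and $(Gd')_{P'}=0$. Consequently,
$$1-\delta\le\langle v,Gv\rangle=-\langle d_P,Ed'\rangle-\langle d'_{P'},Ed\rangle\le bX+b'Y.\tag{3.4}$$

**Finally, we show that $bX+b'Y\le\gamma$.** If $j'\in P'$, then $\tau'\le b'$, and (3.3) gives $bX+b'Y\le2\gamma bb'\le\gamma$.

Otherwise $j'\in\Omega\cap\Omega'$. Put $\xi=|d_{j'}|$. Since $(Ed)_{j'}=-d_{j'}$ and $(Ed')_{P'}=-d'_{P'}$, (3.3) gives
$$\xi^2+Y^2\le\gamma^2,\qquad X^2+b'^2\le\gamma^2\tau'^2.$$
Moreover, $|v_{j'}|=|(Ev)_{j'}|\le\delta$, so $\tau'\le\xi+\delta$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities yield
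$$bX+b'Y\le\gamma(\xi+\delta)\sqrt{1+\gamma^2-\xi^2}\le\frac\gamma2\big(1+\gamma^2+2\xi\delta+\delta^2\big)\le\frac\gamma2\big(1+(\gamma+\delta)^2\big)\le\gamma.$$
In both cases, (3.4) contradicts $\gamma<1-\delta$. $\Box$

For a fixed stepsize, we replace $f$ by a merit function that also involves the gradient and the smallest coefficient.

**Theorem 3.3.** *Let $0<\alpha<1$ and $0<\theta<\min\{1,\sqrt2(1-\alpha)\}$. For all $k\ge k_0(\alpha,\theta)$, SDSNT terminates for every $A$ with $\delta_{3k}\le\theta/\sqrt k$ and every $y$.*

*Proof.* Put $\delta=\theta/\sqrt k$ and $\psi=\|r_\Omega\|^2$, and define
$$\Phi=3f(x)-\psi+\sqrt2\,\delta\sqrt\psi\,\min_{i\in S}|x_i|.$$
For given data, $\Phi$ depends only on $S$. It therefore suffices to prove that $\Phi'<\Phi$ whenever $S'\ne S$.

Scale $y$ so that $\|d_T\|=1$, and put
$$q=(Ed)_W,\qquad a=\|x_R\|,\qquad c=\delta\|d\|/\sqrt2,\qquad u=\theta/\sqrt2.$$
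By (3.1),
$$a\le\alpha<1-u,\qquad c\le u/\sqrt t,\qquad \|q\|\le\sqrt2\,c\le\theta<1,\qquad r_T=d_T+q_T.$$
All implied constants in this proof are absolute.

**Firstly, we estimate the change in $\Phi$.** Lemma 3.1(i) gives $\|h\|=O(1)$. It follows that $h=r_T-x_R+O(\delta)$ and $r'_R=x_R+O(\delta)$ in norm. Hence
$$f(x)-f(x')=\langle r+r',h\rangle=\|r_T\|^2-a^2+O(\delta).$$
Let $L=\Omega\setminus T$. Since $\|r_L-d\|\le2$,
$$\langle r_L,Eh\rangle=\langle q,h\rangle+O(\delta)=\langle q_T,r_T\rangle-\langle q_R,x_R\rangle+O(\delta).$$
The set $R\cup L$ has $k$ elements, so $\psi'\ge\|r'_{R\cup L}\|^2$. Using $r'_L=r_L-(Eh)_L$, we obtain
$$\psi'-\psi\ge a^2-\|r_T\|^2-2\langle q_T,r_T\rangle-2a\|q_R\|-O(\delta).$$
For the last term of $\Phi$, we use
$$\sqrt\psi=\|d\|+O(1),\quad \sqrt{\psi'}\le\sqrt\psi+2\|h\|,\quad \min_{i\in S}|x_i|\le1,\quad \min_{i\in S'}|x'_i|\le\frac{\|r_T\|}{\sqrt t}+O(\delta).$$
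Together these estimates give $\Phi-\Phi'\ge2D-O(\delta)$, where
$$D=\langle r_T,d_T\rangle-a^2-a\|q_R\|-\frac{c\|r_T\|}{\sqrt t}+c\min_{i\in S}|x_i|.$$

**Secondly, we bound $D$ when $t=1$.** Write $T=\{j\}$ and $R=\{i\}$. Then $a$ is the smallest magnitude of $x$ on $S$, and $b:=r_jd_j=|r_j|\ge1-\theta$. Since $|q_i|+|q_j|\le2c$ and $|q_j|\ge1-b$,
$$D\ge b-a^2-a(2c-1+b)-cb+ca=(a+b)(1-c-a)\ge(1-\theta)(1-u-\alpha)>0.$$

**Finally, we bound $D$ when $t\ge2$.** Now $\|q\|\le u$ and $c/\sqrt t\le u/2$. Write $q_T=\xi d_T+q^\perp$ with $q^\perp\perp d_T$. Then $\langle r_T,d_T\rangle=1+\xi>0$ and $\|r_T\|\le1+\xi+\|q^\perp\|$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}D&\ge\Big(1-\frac u2\Big)(1+\xi)-\frac u2\|q^\perp\|-(1-u)^2-(1-u)\|q_R\|\\&\ge u\Big(\frac32-u-\sqrt{2-3u+\tfrac32u^2}\Big).\end{aligned}$$
This is positive because $u^2<1/2$.

In both cases, $D$ is bounded below by a positive constant depending only on $\alpha$ and $\theta$. Since $\delta\to0$ as $k\to\infty$, the theorem follows. $\Box$

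We also record two sufficient conditions for stable convergence, for comparison with Section 4.2.

**Proposition 3.4.**

(i) *If $A$ has unit columns and $|G_{jl}|\le1/(100k)$ for $j\ne l$, then SDSNT with $\alpha=1/2$ is stably convergent on $A$.*

(ii) *If $\delta_{3k}\le2/5$, then HTP with stepsize $5/7$, which uses $r^p$ in place of $d^p$ in S2, is stably convergent on $A$.*

*Proof.* (i) Here $\delta_{3k}\le0.03$, and $\alpha=1/2$ satisfies (2.2). Suppose that $S'\ne S$. Splitting $d=d_T+d_{\Omega\setminus T}$ gives
$$\|(Ed)_T\|\le\frac{t\|d_T\|+\sqrt t\,(k-t)\min_{j\in T}|d_j|}{100k}\le\frac{\|d_T\|}{100}.$$
Thus $\|r_T\|\ge0.99\|d_T\|>1.03\|x_R\|$, and Lemma 3.1(ii) gives $f(x')<f(x)$. So the algorithm terminates, and Lemma 2.3 bounds the error of its limit.

(ii) Lemma 3.1(ii) also holds for HTP. A change of support implies $\|r_T\|>\frac75\|x_R\|$, so HTP terminates. It coincides with unit-step HTP for the data $\sqrt{5/7}\,(A,y)$, whose matrix has $\delta_{3k}\le4/7$. Foucart [5, Theorem 3.8] proved that unit-step HTP satisfies $\limsup_p\|x^p-x^*\|\le C\|\nu\|$ whenever $\delta_{3k}<1/\sqrt3$. This applies because $4/7<1/\sqrt3$. $\Box$

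## 4. Lower bounds

### 4.1. Restricted isometry constant

For $0<\alpha<1$, define
$$\Delta_k(\alpha)=\frac{2(1-\alpha)}{\sqrt{2k-1}+|1-2\alpha|}.$$
Since $\sqrt{2k-1}>1$, we have $\Delta_k(\alpha)<\Delta_k$.

**Theorem 4.1.** *Let $0<\alpha_0<1$ and $\Delta_k(\alpha_0)<\delta<1$. There is a matrix $A$ with $\delta_{3k}\le\delta$ such that, for each $\alpha\ge\alpha_0$, some $y$ makes the iterates $x^1,x^2,\dots$ of Algorithm 1 alternate between two distinct points.*

*Proof.* **Firstly, we construct two indices that replace each other.** Use the index set $\{1,2\}\cup L$, where $|L|=k-1$. For parameters $\lambda\in(0,1)$ and $\eta\in(0,\delta)$, put
$$v=\tfrac12(e_1+e_2)+\lambda\mathbf 1_L,\qquad \sigma=\sqrt2\,\|v\|=\sqrt{1+2\lambda^2(k-1)}.$$
Let $s=\eta$ if $\alpha_0\ge1/2$, and $s=-\eta$ otherwise. Put $\beta=1-(\eta\sigma-s)/2$ and $\xi=\beta/(1+s)$. Then
$$2(1+s)(\alpha_0-\xi)=\eta\big(\sigma+|1-2\alpha_0|\big)-2(1-\alpha_0).$$
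Taking $\eta$ slightly above $\Delta_k(\alpha_0)$ and then $\lambda$ close to $1$, we obtain $0<\xi<\alpha_0$.

On the orthogonal complement of $e_1-e_2$, let $U$ be the reflection exchanging $v/\|v\|$ and $-(e_1+e_2)/\sqrt2$. Extend it by $U(e_1-e_2)=(s/\eta)(e_1-e_2)$. The symmetric matrix $H=I+\eta U$ satisfies $\|H-I\|=\eta$ and
$$Hv=v-\frac{\eta\sigma}2(e_1+e_2),\qquad H(e_1-e_2)=(1+s)(e_1-e_2).$$
Let $\{i,j\}=\{1,2\}$. Since $e_j+\lambda\mathbf 1_L=v+(e_j-e_i)/2$,
$$\big(H(e_j+\lambda\mathbf 1_L)\big)_{L\cup\{j\}}=\beta e_j+\lambda\mathbf 1_L.\tag{4.1}$$
Also $\xi H(e_1-e_2)=\beta(e_1-e_2)$. Hence a single vector $b$ satisfies
$$b-\xi He_i=\beta e_j+\lambda\mathbf 1_L\tag{4.2}$$
for both choices of $(i,j)$.

**Secondly, we define the data.** Add a set $B$ of $k-1$ indices, listed first, and put
$$A=\begin{pmatrix}I_{k-1}&\varepsilon\mathbf 1e_1^T\\0&H^{1/2}\end{pmatrix},\qquad y=\begin{pmatrix}M\mathbf 1\\H^{-1/2}b\end{pmatrix}.$$
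For small $\varepsilon>0$, we have $\|A^TA-I\|<\delta$. Append a diagonal block with at least $k$ columns and with $\delta_{3k}\le\delta$, and extend $y$ by zeros. The gradient vanishes on this block throughout the run described below.

By (4.2), the least-squares solution on $B\cup\{i\}$ has coefficient $\xi$ at $i$ and coefficients $M+O(1)$ on $B$. Its vector $r$ equals $\beta e_j+\lambda\mathbf 1_L$, so $\Omega=L\cup\{j\}$. By (4.1), its Newton direction tends to $e_j+\lambda\mathbf 1_L$ as $\varepsilon\to0$. This direction does not depend on $M$. Fix $\varepsilon$ so small that, for both choices of $i$,
$$d_j>\|d_L\|_\infty,\qquad \alpha_0d_j>\xi.$$
For large $M$, the support $B\cup\{i\}$ is therefore followed by $B\cup\{j\}$.

**Finally, we check the first iteration.** Apart from the appended zeros,
$$A^Ty=\big(M\mathbf 1,\ b+\varepsilon(k-1)Me_1\big).$$
Thus $\Omega^0=B\cup\{1\}$ for large $M$. The direction $d^0$ is the least-squares solution on this set and has $k$ nonzero entries. Hence $S^1=B\cup\{1\}$, and the supports alternate. The two iterates differ because $\xi\ne0$. $\Box$

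Every selection in this example is strict, so the cycle survives small perturbations of $(A,y)$. The relative noise $\|y-Ax^1\|/\|x^1\|$ tends to zero as $M\to\infty$. A large Gaussian block makes $m/n$ arbitrarily small.

Call $\delta\in[0,1)$ *sufficient for $\alpha$* if the iterates of SDSNT with stepsize $\alpha$ converge for all $A$ with $\delta_{3k}\le\delta$ and all $y$. Let $\delta_k^*(\alpha)$ be the supremum of these $\delta$, or zero if there are none.

**Corollary 4.2.**

(i) *A number $\delta\in[0,1)$ is sufficient for some stepsize if and only if $\delta<\Delta_k$.*

(ii) *If $1-1/\sqrt2\le\alpha<1$, then $\lim_{k\to\infty}\sqrt k\,\delta_k^*(\alpha)=\sqrt2(1-\alpha)$.*

(iii) *If $\alpha\ge1$, then $\delta_k^*(\alpha)=0$.*

*Proof.* Part (i) follows from Theorems 3.2 and 4.1, since $\Delta_k(\alpha_0)<\Delta_k$ for all $\alpha_0\in(0,1)$. Part (ii) follows from Theorems 3.3 and 4.1. For (iii), let $\alpha_0\uparrow1$ in Theorem 4.1. $\Box$

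### 4.2. Number of measurements

Theorem 4.1 leaves open the possibility that a random or carefully designed matrix avoids cycling with few rows. Two lemmas will rule this out. The first finds a column whose correlations with $k-1$ other columns are large and nearly equal in magnitude.

**Lemma 4.3.** *For every $K\ge1$, there are $k_0$ and $c>0$ with the following property. If $k\ge k_0$, $\delta_{3k}\le2/5$ and*
$$m<c\min\Big\{n,\ \frac{k^2\log n}{\log k}\Big\},\tag{4.3}$$
*then there are an index $j$, a set $L\not\ni j$ of size $k-1$, and $\mu\ge K/k$ such that $\mu\le|G_{jl}|\le1.1\mu$ for all $l\in L$.*

*Proof.* Suppose that no such $j,L,\mu$ exist, and put $\varepsilon=K/k$. In a fixed row of $G$, list the off-diagonal magnitudes that are at least $\varepsilon$ as $g_1\ge\dots\ge g_N$. Then $g_{\ell+k}<g_\ell/1.1$ whenever $\ell+k\le N$. By (2.1), the squares of the first $\min\{k,N\}$ terms sum to at most $0.16$. For large $k$, it follows that
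$$\sum_{\ell=1}^Ng_\ell^2\le\frac{0.16}{1-1.1^{-2}}<1,\qquad N\le k(1+\log_{1.1}k)<k^2.$$
The diagonal entries of $G$ lie in $[0.6,1.4]$. As in [10],
$$m\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac{0.36\,n}{3+n\varepsilon^2}\ge0.09\min\{n,k^2/K^2\}.$$
If $n\le k^4$, this contradicts (4.3) for small $c$.

If $n>k^4$, greedy selection gives at least $n/k^2\ge\sqrt n$ columns whose pairwise inner products have magnitude below $\varepsilon$. After normalization, these magnitudes are at most $2\varepsilon$. Lemma 2.2 gives $m\ge c'k^2\log n/(K^2\log k)$ with an absolute $c'>0$. This again contradicts (4.3) for small $c$. $\Box$

The second lemma allows us to prescribe the large entries of the gradient. It is a variant of the certificate in [4], proved by the block decomposition of [3].

**Lemma 4.4.** *Let $\delta_{3k}\le2/5$ and $|V|=2k$. For every vector $s$ supported on $V$, there is $w\in\mathbb R^m$ such that $(A^Tw)_V=s$ and $\|(A^Tw)_{\overline V}\|_\infty\le0.8\|s\|/\sqrt k$.*

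*Proof.* The equations $(A^Tw)_V=s$ are solvable by the RIP. By linear programming duality, the least value of $\|(A^Tw)_{\overline V}\|_\infty$ among their solutions is
$$\max\{\langle s,h\rangle:\ Ah=0,\ \|h_{\overline V}\|_1\le1\}.$$
It suffices to prove that $\|h_V\|\le0.8\|h_{\overline V}\|_1/\sqrt k$ whenever $Ah=0$. For this inequality we may assume that $V=\mathcal L_{2k}(h)$.

Split $\overline V$ into blocks $V_1,V_2,\dots$ of size $k$, the last possibly smaller, in decreasing order of $|h_i|$. Since $h=-Eh$, (2.1) gives
$$\|h_V\|\le0.4\Big(\|h_{V\cup V_1}\|+\sum_{\ell\ge2}\|h_{V_\ell}\|\Big)\le0.4\Big(\sqrt{3/2}\,\|h_V\|+\frac{\|h_{\overline V}\|_1}{\sqrt k}\Big).$$
The claim follows because $0.4\sqrt{3/2}<1/2$. $\Box$

**Theorem 4.5.** *For every $\alpha_0>0$, there are $k_0$ and $c>0$ such that the following holds. Let $k\ge k_0$, and let $A$ be any matrix satisfying $\delta_{3k}\le2/5$ and (4.3). For every $C>0$, there are a $k$-sparse vector $x^*$ and a noise vector $\nu$ such that SDSNT for $y=Ax^*+\nu$ does not converge to any point within distance $C\|\nu\|$ of $x^*$. The same data work for every initial point and every sequence of stepsizes $\alpha_p\ge\alpha_0$.*

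*Proof.* We will choose $K_1\ge20$, then $K$, and then $k_0$ and $c$, all depending only on $\alpha_0$. Take $j,L,\mu$ from Lemma 4.3.

**Firstly, we construct two candidates for the data.** Choose a set $B$ of size $k-1$ disjoint from $L\cup\{j\}$. For $l\notin B$, let $\tilde a_l$ be the component of $a_l$ orthogonal to the columns indexed by $B$. The RIP gives $0.6\le\|\tilde a_l\|^2\le1.4$.

At least $k$ indices lie outside $B\cup L\cup\{j\}$. By (2.1), one of them, say $i$, satisfies
$$|\langle\tilde a_i,\tilde a_j\rangle|=|\langle a_i,\tilde a_j\rangle|\le1.4/\sqrt k.\tag{4.4}$$
Put $J=L\cup\{i,j\}$, so that $|J|=k+1$. Apply Lemma 4.4 with $V=B\cup J$. For large $k$ and each choice of sign, it gives $w=w^\pm$ such that $g=A^Tw$ satisfies
$$g_B=0,\quad g_l=G_{jl}/\mu\ \ (l\in L),\quad g_j=5,\quad g_i=\pm K_1,\quad \|g_{\overline J}\|_\infty\le0.9.$$
In particular, $|g_l|\ge1$ on $J$, and $|g_l|\le1.1$ outside $\{i,j\}$.

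Consider $y=MA\mathbf 1_B+w$ and a support $B\cup\{l\}$. The least-squares coefficient at $l$ and the vector $r$ are
$$z_l=g_l/\|\tilde a_l\|^2,\qquad r=g-z_lA^T\tilde a_l.$$
These quantities, and the resulting $\Omega$ and $d$, do not depend on $M$. By (2.1),
$$|z_l|\le2|g_l|,\qquad \|(r-g)_U\|\le2|g_l|\quad\text{for }|U|\le3k.\tag{4.5}$$
We need two consequences.

(a) *We have $|\Omega\setminus J|=|J\setminus\Omega|-1\le800g_l^2$.* To see this, match each $u\in\Omega\setminus J$ with a distinct $u'\in J\setminus\Omega$. Then $|r_u|\ge|r_{u'}|$, whereas $|g_{u'}|\ge|g_u|+0.1$. Each pair contributes at least $1/200$ to $\|(r-g)_{\Omega\cup J}\|^2\le4g_l^2$.

(b) *Every index $u$ with $|r_u|\ge2.5$ belongs to $\Omega$.* Otherwise all entries of $r_\Omega$ have magnitude at least $2.5$. Then $\|(r-g)_\Omega\|\ge\sqrt{k-2}>2K_1$ for large $k$, contrary to (4.5).

Call $l\notin B$ *stationary* if $\alpha_0\|d\|_\infty\le|z_l|$. A stationary index satisfies
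$$\|d\|_\infty\le2|g_l|/\alpha_0.\tag{4.6}$$

**Secondly, we show that $j$ is stationary for at most one sign.** Suppose that it is stationary for both. By (4.5), $|r_i^\pm|\ge K_1-10$. Hence (b) shows that $i$ belongs to $U=J\cap\Omega^+\cap\Omega^-$.

Put $v=d^+-d^-$. By (4.6), $\|v\|_\infty\le20/\alpha_0$. By (a) with $g_j=5$, the number of nonzero entries of $v$ outside $U$ is bounded by an absolute constant. The coefficient $z_j$ is the same for both signs, so
$$(Gv)_U=(r^+-r^-)_U=2K_1e_i.$$
Thus $v_U=2K_1G_U^{-1}e_i-G_U^{-1}(Gv_{\overline U})_U$. Taking the entry at $i$ and using the RIP gives
$$\frac{20}{\alpha_0}\ge v_i\ge\frac{2K_1}{1.4}-\frac{C'}{\alpha_0}$$
with an absolute constant $C'$. We fix $K_1$ so large that this is impossible, and we fix a sign for which $j$ is not stationary.

**Thirdly, we show that no other index is stationary.** Suppose that $l\ne j$ is stationary. In this step, implied constants depend only on $\alpha_0$ and $K_1$.

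We have $|r_j-5|\le2.2$. For $l\ne i$ this follows from (4.5), and for $l=i$ it follows from (4.4) when $k$ is large. Hence $j\in\Omega$ by (b).

Put $\Lambda=\Omega\cap L$. By (a), (4.5) and (4.6),
$$|\Omega\setminus L|=O(1),\qquad \|r_\Omega-g_\Lambda\|=O(1),\qquad \|d\|_\infty=O(1).$$
In particular, $\|r_\Omega\|\ge\sqrt k-O(1)$ and $\|d\|=O(\sqrt k)$. Since $d=G_\Omega^{-1}r_\Omega$, for large $k$ we obtain
$$\langle g_\Lambda,d\rangle\ge\langle r_\Omega,d\rangle-O(\sqrt k)\ge\frac{\|r_\Omega\|^2}{1.4}-O(\sqrt k)\ge\frac k2.$$
Row $j$ of the Newton equation now gives
$$7.2\ge r_j=\mu\langle g_\Lambda,d\rangle+\sum_{u\in\Omega\setminus L}G_{ju}d_u\ge\frac K2-O(1).$$
We fix $K$ so large that this is impossible.

**Finally, we exclude convergence.** Put $\nu=w-a_i$ and $x^*=M\mathbf 1_B+e_i$, where $M>C\|\nu\|$. Then $y=Ax^*+\nu$. Suppose that $x^p\to z$ and $\|z-x^*\|\le C\|\nu\|$. Then $B\subseteq\operatorname{supp}(z)$, and $x^p=z$ for all large $p$.

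For such $p$, write $S^p=B\cup\{l\}$ and $S^{p+1}=B\cup\{l'\}$. Since $l$ is not stationary, $\alpha_p\|d^p\|_\infty>|z_l|$. Therefore $l'\in\Omega^p$, and in particular $l'\ne l$. The equality $x^{p+1}=x^p$ forces $z_l=z_{l'}=0$. Hence $r^p=g$ and $g_{l'}=0$. But $r^p=g$ implies $\Omega^p\subseteq J$, and $g$ has no zero on $J$. This is a contradiction. $\Box$

**Corollary 4.6.**

(i) *There are absolute constants $k_0$ and $c>0$ such that, if $k\ge k_0$, (4.3) holds, and $(A,\alpha)$ satisfies the hypotheses of Lemma 2.3, then SDSNT fails to converge for some $y$.*

(ii) *Let $m^*(n,k)$ be the least number of rows of a matrix with $n$ columns and $\delta_{3k}\le2/5$ on which SDSNT is stably convergent for some $\alpha\ge1-1/\sqrt2$. For $k\ge k_0$ and absolute constants $c,C>0$,*
$$c\min\Big\{n,\frac{k^2\log n}{\log k}\Big\}\le m^*(n,k)\le C\min\Big\{n,\ k^2\log n,\ \frac{k^2\log^2n}{\log^2k}\Big\}.$$
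*In particular, $m^*(n,k)=\Theta(\min\{n,k^2\})$ when $n$ is bounded by a fixed power of $k$.*

*Proof.* Apply Theorem 4.5 with $\alpha_0=1-1/\sqrt2$. This gives the lower bound in (ii). It also gives (i), because Lemma 2.3 places every possible limit within $C_0\|\nu\|/(1-\rho)$ of $x^*$.

For $0<\varepsilon<1/2$, there are matrices with $n$ unit columns, pairwise inner products of magnitude at most $\varepsilon$, and
$$O\big(\varepsilon^{-2}\min\{\log n,\ \log^2n/\log^2(1/\varepsilon)\}\big)$$
rows; see [8, Section 2]. The upper bound follows from Proposition 3.4(i), applied to such a matrix with $\varepsilon=1/(100k)$ or to the identity matrix. $\Box$

A Gaussian matrix with $O(k\log(n/k))$ rows satisfies $\delta_{3k}\le2/5$ with high probability [4]. By Proposition 3.4(ii), this many measurements suffice for stable convergence of HTP.

## 5. Conclusions

The convergence of SDSNT for exact measurements does not extend to arbitrary noisy data under any positive RIP bound independent of $k$. The exact threshold over all constant stepsizes is $2/(1+\sqrt{2k-1})$. For matrices with $\delta_{3k}\le2/5$, large $k$ and stepsizes bounded away from zero, stable convergence requires at least a constant multiple of $\min\{n,k^2\}$ measurements. The gradient direction needs only $O(k\log(n/k))$.

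Two gaps remain. For fixed $\alpha<1-1/\sqrt2$, our results only place $\sqrt k\,\delta_k^*(\alpha)$ asymptotically between $1$ and $\sqrt2(1-\alpha)$. When $n$ is superpolynomial in $k$, the bounds on $m^*(n,k)$ can differ by a factor of order up to $\log k$.
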